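# The Price of Retraining in the Test Set Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much confidence the exact test set bound loses when the classifier is retrained a few times during the test. Suppose that $m\ge2$ classifiers are tested on consecutive batches, each learned from the earlier batches, and that their errors are pooled. Write $L=\ln(1/\delta)$. We prove the following for error bounds that stay below a fixed constant less than one.

1. For fixed $m$, the worst failure probability at nominal level $\delta$ has exact order $\delta L(\ln L/L)^{2^{1-m}}$.
2. Correcting $\delta$ accordingly gives a progressive validation bound which uses the exact Binomial tail and pays no penalty for the sample size.
3. The tight progressive validation bound of Kääriäinen and Langford has a worst failure probability of the same order, and so does not hold as stated.

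## 1. Introduction

Halfway through a test set, it is tempting to retrain on the half already used and test the new classifier on the rest. Every prediction is still made on a fresh example. Can we add up the errors and report the usual Binomial confidence bound?

Testing in this way is called progressive validation (Blum et al., 1999). Its theory mostly concerns learners that change after every example. Retraining is expensive, however, and Kääriäinen and Langford (2005) use a lazy version with only ten updates. This places a whole scale of procedures between the test set and full progressive validation, indexed by the number $m$ of classifiers. We determine what each of them costs in confidence.

There are two standard ways to be safe. One is to bound each classifier on its own batch and average the bounds, which makes the interval about $\sqrt m$ times wider. The other is to use a martingale inequality, which ignores $m$ and charges a penalty that grows with the amount of data. Neither loss is necessary. It suffices to divide $\delta$ by a factor of order

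$$\sqrt{L\ln L},\qquad L^{3/4}(\ln L)^{1/4},\qquad L^{7/8}(\ln L)^{1/8},\ \dots$$

for $m=2,3,4,\dots$, and no factor of smaller order works.

Throughout, examples are drawn IID from a distribution $\mathcal D$, and $e(c,\mathcal D)$ is the true error rate of a classifier $c$. Nothing is assumed about the learning algorithm.

Sections 2 and 3 state the bounds. Section 4 constructs a worst-case learner, and Section 5 shows that no learner is worse. Section 6 applies the results to the recurrence of Kääriäinen and Langford.

## 2. Test Set Bound

Let $B(d,p)$ be the probability that a Binomial$(n,p)$ variable is at most $d$. We assume $\delta\le1/20$.

**Definition 1** *For $0\le d<n$, the inverse binomial tail $\overline{\mathrm{Bin}}(d/n,n,\delta)$ is the solution $p$ of $B(d,p)=\delta$. For $d=n$ it is $1$. We write*
$$\mu_d=n\,\overline{\mathrm{Bin}}(d/n,n,\delta).$$

The test set bound says that if one fixed classifier makes $X$ errors on $n$ fresh examples, then its error rate exceeds $\mu_X/n$ with probability at most $\delta$ (Langford, 2005).

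We need three known estimates. For $1\le d<np$ and $K=n\,\mathrm{KL}(d/n\,\|\,p)$,

$$\max\left\{\frac{e^{-K}}{\sqrt{8d}},\ \bar\Phi(\sqrt{2K})\right\}\le B(d,p)\le e^{-K}, \tag{1}$$

where $\bar\Phi$ is the standard normal upper tail. These are Stirling's bound, the inequality of Zubkov and Serov (2013), and Chernoff's bound. The sequence $\mu_d$ is increasing, and for $d<n$,

$$d<\mu_d\le2(d+L). \tag{2}$$

The left side holds because $B(d,d/n)\ge1/2$. The right side follows from $\delta\le\exp(-(\mu_d-d)^2/(2\mu_d))$, and is trivially true for $d=n$ as well.

## 3. Online Bounds

Split $n=mk$ validation examples into $m$ batches of size $k$. Before batch $j$, the learner outputs a classifier $c_j$. We condition on the initial training set and on the learner's random seed, so $c_1$ is fixed.

Let $\mathcal F_j$ be the information in the first $j$ batches. Put $p_j=e(c_j,\mathcal D)$, and let $X_j$ be the number of errors in batch $j$. Given $\mathcal F_{j-1}$, the count $X_j$ is Binomial$(k,p_j)$. We call $\lambda_j=kp_j$ the *exposure* of the batch, and write

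$$X=\sum_{j\le m}X_j,\qquad \Lambda_j=\sum_{i\le j}\lambda_i,\qquad \bar e=\Lambda_m/n.$$

Thus $\bar e$ is the error rate of the randomized classifier which picks one of $c_1,\dots,c_m$ uniformly.

Fix a cutoff $b\in(0,1)$, for example $0.99$. Error bounds of $b$ or more are reported as $1$. The worst failure probability of the pooled test set bound is then

$$F_m(\delta)=\sup\ \Pr\left(\overline{\mathrm{Bin}}(X/n,n,\delta)<\min\{\bar e,b\}\right),$$

where the supremum is over batch sizes, distributions and learners.

The difficulty is that $\bar e$ is random. Binomial comparisons are known for martingales when the means are fixed in advance (Bentkus, 2004), and when a budget for their sum is fixed in advance (arXiv:2612.33035). Bounds which adapt to an unknown sum add to $L$ a term that grows with the data. This term is the logarithm of the error count in Cesa-Bianchi and Gentile (2008), and an iterated logarithm of the variance in Howard et al. (2021).

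The closest result we know comes from clinical trials. Proschan and Hunsberger (1995) showed that one data-dependent change of sample size can raise the level of a Gaussian test from $\bar\Phi(z)$ to $\bar\Phi(z)+e^{-z^2/2}/4$, and no further. This is a factor of order $\sqrt L$. A learner cannot change the sample size, but changing its error rate has a similar effect. The next theorem treats every $m$, and shows that the Gaussian answer is too small for error counts even when $m=2$.

Put
$$\varepsilon=2^{1-m},\qquad Q_m(\delta)=L^{1-\varepsilon}(\ln L)^{\varepsilon}.$$

**Theorem 1** *(Price of Retraining) For every $m\ge2$ there are $c,C>0$, depending only on $m$ and $b$, such that for all $\delta\le1/20$,*
$$c\,\delta\,Q_m(\delta)\le F_m(\delta)\le C\,\delta\,Q_m(\delta).$$
*Moreover, $F_m(\delta)\le C_b\,\delta\,mL\ln(mL)$, where $C_b$ depends only on $b$.*

**Theorem 2** *(Binomial Progressive Validation) For every $m\ge2$ there is $C'=C'(m,b)$ such that for all $k$, all $\mathcal D$ and all learners, with probability at least $1-\delta$,*
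$$\min\{\bar e,b\}\le\overline{\mathrm{Bin}}\left(\frac Xn,\ n,\ \frac{\delta}{C'Q_m(\delta)}\right).$$
*No function of smaller order as $\delta\to0$ can replace $Q_m$.*

Proof. The ratio $Q_m/L$ is at most one and decreases with $L$. For $C'\ge1$ and $\delta'=\delta/(C'Q_m(\delta))$, this gives $Q_m(\delta')\le(2+\ln C')Q_m(\delta)$. By Theorem 1, $F_m(\delta')\le\delta$ once $C'$ is large. Conversely, if $F_m(\delta')\le\delta$ for some $\delta'\le\delta$, then $\delta\ge c\delta'Q_m(\delta')\ge c\delta'Q_m(\delta)$. □

In proving Theorem 1 we may assume that $L$ is large. Indeed, $F_m\le1$, and a fixed classifier with error rate just above $\mu_0/n$ shows that $F_m\ge\delta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending on $m$ and $b$, unless stated otherwise.

## 4. A Worst-Case Learner

Let the input be uniform on $[0,1]$ and the label be constant. Threshold classifiers then realize every error rate, and the learner can recompute its past error counts from the data.

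With bounded exposures and $k\to\infty$, the counts become Poisson. The learner is in effect looking at a unit-rate Poisson process at $m$ times $T_1\le\dots\le T_m$, choosing each time after the previous look.

Let $\pi(i,\lambda)=e^{-\lambda}\lambda^i/i!$ and $\Psi(d,\lambda)=\sum_{i\le d}\pi(i,\lambda)$. Define $\tilde\mu_d$ by $\Psi(d,\tilde\mu_d)=\delta$. Then $\tilde\mu_0=L$, and $\mu_d\to\tilde\mu_d$ as $k\to\infty$. Say that the learner *wins* if, for some $d$, its last look is at time $\tilde\mu_d$ and finds exactly $d$ points.

**Lemma 1** *For large $L$, some strategy wins with probability $\gtrsim\delta Q_m(\delta)$, using finitely many winning paths, all with $d\le L/2$.*

Proof. For $d\le\lambda/2$, comparison with a geometric series gives

$$-\partial_\lambda\Psi(d,\lambda)=\pi(d,\lambda)\ge\tfrac12\Psi(d,\lambda). \tag{3}$$

If $d+1\le L/2$, then (2) gives $\Psi(d+1,\tilde\mu_d)\le(1+\tilde\mu_d)\delta\le4L\delta$. By (3),

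$$\tilde\mu_{d+1}-\tilde\mu_d\le2\ln(4L)\le3\ln L. \tag{4}$$

Take the first look at $T_1=L$. Give up unless the count $x$ lies in $[L^{1-\varepsilon},L^{1-\varepsilon/2}]$. For such an $x$, define

$$\beta=\frac{x\ln L}{L},\qquad R_1=x,\qquad R_{j+1}=\sqrt{\beta R_j}.$$

Then $\beta=o(1)$, the $R_j$ decrease, and $R_m=x(L/\ln L)^{\varepsilon-1}\ge1$.

Let $x_j$ be the total count at look $j$. We maintain the conditions $x_j\le2x$ and $T_j=\tilde\mu_{x_j-u_j}$, with $0\le u_j\le R_j$. They hold for $j=1$. Given look $j<m$, put

$$\nu(y)=x_j\,\frac{\tilde\mu_{x_j+y}-T_j}{T_j}.$$

This is the number of further errors predicted by the rate observed so far. It is nonnegative and increasing in $y$. By (4), it is at most $6\beta(R_j+y)$ for $0\le y\le x$.

Take the least integer $y\ge0$ with $\nu(y)<y+1$, and write $\nu=\nu(y)$. Minimality gives $y=\lfloor\nu\rfloor$, so $y\le12\beta R_j=12R_{j+1}^2$. Look next at $T_{j+1}=\tilde\mu_{x_j+y}$. Continue only if

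$$x_{j+1}=x_j+y+u\quad\text{with }0\le u\le R_{j+1}.$$

At the last look, require $u=0$, which is a win. Each step adds at most $13\beta x$ to the count, so the conditions are maintained.

To find the probability of a winning path, note that

$$\frac{\pi(x_j,T_j)\,\pi(y+u,T_{j+1}-T_j)}{\pi(x_{j+1},T_{j+1})}
=\frac{\pi(x_j,x_j)\,\pi(y+u,\nu)}{\pi(x_{j+1},x_j+\nu)}\ge\pi(y+u,\nu).$$

The equality holds because both fractions are the same binomial probability. The inequality holds because $\max_\lambda\pi(i,\lambda)=\pi(i,i)$ decreases in $i$. Multiplying over $j$, a winning path has probability at least $\pi(x_m,T_m)$ times the product of its factors $\pi(y+u,\nu)$. By (3), $\pi(x_m,T_m)\ge\delta/2$.

Stirling's formula gives $\pi(y+u,\nu)\gtrsim(y+1)^{-1/2}$ for $0\le u\le\sqrt y$. So the last factor is $\gtrsim1/R_m$, and each earlier factor sums over the allowed $u$ to at least a constant. The winning probability is therefore

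$$\gtrsim\delta\sum_x\frac1{R_m}=\delta\left(\frac L{\ln L}\right)^{1-\varepsilon}\sum_x\frac1x\asymp\delta Q_m(\delta).\qquad\square$$

Now add $\eta>0$ to the last exposure. For large $k$, each winning sequence of counts has $\mu_X<\Lambda_m<bn$, so it is a failure of the test set bound. Letting $k\to\infty$ and then $\eta\to0$ proves the lower bound of Theorem 1.

## 5. A Bound for All Learners

The idea is that a failure forces one of a family of likelihood ratios above a threshold. Markov's inequality for that ratio is tight only if the learner can finish close to the threshold. With few batches it cannot, because each batch only reduces the remaining distance to about its square root.

Changes of measure of this kind are classical in repeated significance testing (Lai & Siegmund, 1977). Iterated square roots also occur in multistage sampling with a known drift (Bartroff, 2006). Here the relevant drift depends on the data, and we have to sum over all its scales.

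### 5.1. Likelihood Ratios

In this subsection, constants depend only on $b$. For $\theta\ge0$, put

$$a=1-e^{-\theta},\qquad q_\theta(p)=\frac{pe^{-\theta}}{1-ap},\qquad w_j(\theta)=\frac{e^{-\theta X_j}}{(1-ap_j)^k}.$$

The product $W_j(\theta)=\prod_{i\le j}w_i(\theta)$ is a martingale of mean one. Under the measure with density $W_m(\theta)$, the count $X_j$ is conditionally Binomial$(k,q_\theta(p_j))$.

Let $b'=(1+b)/2$. For $p\le b'$ and $q_\theta=q_\theta(p)$,

$$\begin{gathered}
q_\theta\asymp q_\theta(1-q_\theta)\asymp pe^{-\theta},\qquad p-q_\theta\asymp pa,\\
\mathrm{KL}(q_\theta\|p)=\int_0^\theta u\,q_u(1-q_u)\,du\asymp pa^2 .
\end{gathered} \tag{5}$$

Call $d$ *admissible* if $\mu_d<bn$. For such $d$ we have $L=-n\ln(1-\mu_0/n)\le\mu_d/(1-b)$, so (2) gives $\mu_d\asymp d+L$. For admissible $d\ge1$, define $\theta_d$ and $K_d$ by

$$q_{\theta_d}(\mu_d/n)=d/n,\qquad K_d=n\,\mathrm{KL}(d/n\,\|\,\mu_d/n).$$

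For each *scale* $D=1,2,4,\dots$, put

$$N=\left\lceil\sqrt{\min\{D,L\}}\right\rceil,\qquad t=1+\ln(1+L/D).$$

Divide the integers in $[D,2D)$ into $N$ consecutive *blocks* of size $\asymp D/N$. Then delete inadmissible integers and empty blocks. For $d$ in scale $D$ and $\theta=\theta_d$, (1) and (5) give

$$L-\ln(CN)\le K_d\le L,\qquad e^{\theta}\asymp1+\frac LD,\qquad a^2\asymp\frac L{D+L}\asymp\frac{N^2}D. \tag{6}$$

**Lemma 2** *(Shape of the Boundary) Let $d$ be in scale $D$.*

*(i) If $d+1$ is admissible, then $\mu_{d+1}-\mu_d\gtrsim t$.*

*(ii) If $d$ and $d'$ are in the same block, then $|\theta_d-\theta_{d'}|\lesssim D^{-1/2}$.*

Proof. (i) Let $p=\mu_{d+1}/n$. For a Binomial$(n,p)$ variable $Z$, put $\xi=\Pr(Z=d\mid Z\le d)$ and $\omega=\Pr(Z=d+1)/\Pr(Z=d)$. Then $\omega\ge\mu_{d+1}/(d+1)$.

The function $B(d,\cdot)$ is the tail of a log-concave Beta density, so it is log-concave. Its logarithmic derivative at $p$ is $-(n-d)\xi/(1-p)$. Hence

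$$\frac{\xi(\mu_{d+1}-\mu_d)}{1-b}\ge\ln\frac{\delta}{B(d,p)}=\ln(1+\xi\omega)\ge\xi\ln(1+\omega)\gtrsim\xi t.$$

(ii) We have $K_d=nf(\theta_d,d/n)$, where $f(\theta,q)=\ln(1-q+qe^\theta)-\theta q$. This function is concave in $q$ and vanishes at $q=0,1$. So $|\partial_q\ln f|\lesssim1/q$ for $q\le b$, and (6) gives $nf(\theta_{d'},d/n)=L+O(L/N)$.

Assume $\theta_{d'}\ge\theta_d$. By convexity in $\theta$,

$$(\theta_{d'}-\theta_d)(\mu_d-d)\le nf(\theta_{d'},d/n)-K_d\lesssim L/N.$$

Since $\mu_d-d\asymp a\mu_d\asymp L/a$, the difference is $\lesssim a/N\asymp D^{-1/2}$. □

For each block $\alpha$, let $\theta_\alpha$ be $\theta_d$ for its smallest element $d$. Write $\Pr_\alpha$ and $E_\alpha$ for the measure with density $W_m(\theta_\alpha)$.

Let $d_j$ be the largest admissible $d$ with $\mu_d<\Lambda_j$, or $-1$ if there is none. It is $\mathcal F_{j-1}$-measurable and nondecreasing in $j$. The bound fails exactly when $X\le d_m$. Define

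$$A_\alpha=\{d_m\in\alpha\},\qquad G=\{p_j\le b'\text{ for all }j\}.$$

Since $\mu_{d_m+1}\ge\min\{\Lambda_m,bn\}\ge b\Lambda_m$, (2) shows that

$$D\le\Lambda_m\le C_1\max\{D,L\}\quad\text{on }A_\alpha. \tag{7}$$

**Lemma 3** *(Failure Forces a Large Ratio) There is $c_0>0$ such that, with $\tau_\alpha=c_0/(\delta N)$, every failure in $A_\alpha$ has $W_m(\theta_\alpha)\ge\tau_\alpha$. If it is outside $G$, then $W_m(\theta_\alpha)\ge\tau_\alpha e^{cL/m}$.*

Proof. Let $d=d_m$, $u=\mu_d/n$ and $\theta=\theta_\alpha$. We have $X\le d$ and $\bar e>u$. The function $-\ln(1-ap)$ is increasing in $p$, with second derivative at least $a^2$. Thus

$$\ln W_m(\theta)\ge\big[-\theta d-n\ln(1-au)\big]+\frac{ka^2}2\sum_j(p_j-u)^2.$$

As a function of $\theta$, the bracket has maximum $K_d$ at $\theta_d$. Its second derivative is $O(D)$ between $\theta_d$ and $\theta_\alpha$. By Lemma 2(ii) it is at least $K_d-C$, and (6) gives the first claim. Outside $G$, the last term is $\gtrsim ka^2\ge\mu_da^2/m\gtrsim L/m$. □

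A failure with $d_m=0$ has $W_m(\theta)\ge(1-a\mu_0/n)^{-n}$ for every $\theta$. Markov's inequality with $\theta\to\infty$ bounds its probability by $\delta$. For the other failures, put

$$H_\alpha=\exp\left(-\left|\ln W_m(\theta_\alpha)-\ln\tau_\alpha\right|\right).$$

Lemma 3 and a change of measure give

$$\Pr(\text{failure})\le\delta+\frac{\delta}{c_0}\sum_DN\sum_{\alpha\text{ in scale }D}\Big(E_\alpha[H_\alpha1_{G\cap A_\alpha}]+e^{-cL/m}\,{\Pr}_\alpha(A_\alpha)\Big). \tag{8}$$

The number of scales grows with $n$. The next lemma removes this dependence. For $D>L$, (6) gives $\theta_\alpha\le C_2\sqrt{L/D}$. Let $\bar W_j(D)=N^{-1}\sum_\alpha W_j(\theta_\alpha)$, with the sum over the blocks of scale $D$.

**Lemma 4** *(Few Scales Matter) For all $j$ and all $\mathcal F_{j-1}$-measurable $v\ge0$,*
$$E\Big[\sup_{\theta\le v}w_j(\theta)\,\Big|\,\mathcal F_{j-1}\Big]\le1+v\sqrt{\lambda_j}. \tag{9}$$
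*Moreover,*
$$E\sup_{D>L}\bar W_j(D)1\{\Lambda_j\le C_1D\}\lesssim m\ln(mL). \tag{10}$$

Proof. We have $w_j'(\theta)=(kq_\theta(p_j)-X_j)w_j(\theta)$. The conditional mean of $|w_j'(\theta)|$ is therefore at most $\sqrt{kq_\theta(p_j)}\le\sqrt{\lambda_j}$. Integrating gives (9).

Call batch $i$ *light* for $D$ if $\lambda_i\le D/(m^2L)$. Put

$$Z_j=\prod_{i\le j}\sup\left\{w_i(\theta):\theta\sqrt{\lambda_i}\le C_2/m\right\}.$$

A factor with $\lambda_i=0$ equals one. By (9), $EZ_j\le e^{C_2}$. If the first $j$ batches are light for $D$, then $\bar W_j(D)\le Z_j$.

For the remaining case, let $V_{i,D}$ be the event that $i$ is the first batch which is not light, and that $\lambda_i\le C_1D$. This event is in $\mathcal F_{i-1}$, so for $i\le j$,

$$E[\bar W_j(D)1_{V_{i,D}}]=E[\bar W_{i-1}(D)1_{V_{i,D}}]\le E[Z_{i-1}1_{V_{i,D}}].$$

For each $i$ and each outcome, $V_{i,D}$ holds for $O(\ln(mL))$ scales. Summing over $D$ and $i$ proves (10). □

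The events $A_\alpha$ are disjoint, and $\sum_{D\le L}N^2\lesssim L$. So (7) and (10) imply

$$\sum_DN\sum_\alpha{\Pr}_\alpha(A_\alpha)\lesssim mL\ln(mL).$$

Since $H_\alpha\le1$, this proves the last assertion of Theorem 1. It also shows that, for fixed $m$, the terms with $e^{-cL/m}$ contribute $O(\delta)$ to (8).

### 5.2. Finishing Near the Threshold

Constants may now depend on $m$ again. Fix a block $\alpha$, and write $\theta=\theta_\alpha$ and $\kappa=(e^\theta-1)/\theta\ge1$. By (6),

$$\kappa N^2\asymp\frac Lt,\qquad a^2\kappa^2e^{-\theta}\asymp\frac L{Dt^2}. \tag{11}$$

For $r\ge1$, let $h_r(x)=\min\{1,\kappa x^{-2^{-r}}\}$. This is nonincreasing in $x$ and nondecreasing in $r$.

**Lemma 5** *(Iterated Square Root) For $1\le j\le m$,*
$$E_\alpha[H_\alpha1_G\mid\mathcal F_{j-1}]\lesssim h_{m-j+1}\left(\frac{L\lambda_j}{Dt^2}\right).$$

Proof. Put $\rho=a\kappa\le\kappa$ and $Y_i=(\rho/\theta)\ln w_i(\theta)$, which is a predictable constant minus $\rho X_i$. Work under $\Pr_\alpha$, given $\mathcal F_{i-1}$, and suppose that $p_i\le b'$. By (5) and (11), $Y_i$ has variance $s\asymp L\lambda_i/(Dt^2)$ and mean $\asymp s$. It takes values in a lattice of spacing $\rho$, and each value has probability $\lesssim\rho/\sqrt s$.

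Let $h_0(x)=e^{-x/\kappa}\le\min\{1,\kappa/x\}$. We claim that for every real $g$ and every $r\ge0$,

$$E_\alpha\big[h_r(|g-Y_i|)\mid\mathcal F_{i-1}\big]\lesssim\min\{h_{r+1}(s),\,h_{r+1}(|g|)\}. \tag{12}$$

The left side is at most one, so for the first bound we may assume $s\ge1$. Separating the lattice points within $\sqrt s$ of $g$ from the others bounds it by

$$h_r(\sqrt s)+\frac C{\sqrt s}\left(\rho+\int_0^{\sqrt s}h_r(x)\,dx\right)\lesssim\kappa s^{-2^{-r-1}}.$$

For the second bound, we may assume $|g|\ge1$. If $s\ge c|g|$, it follows from the first. Otherwise, for a small enough $c$, the mean of $Y_i$ is at most $|g|/4$. Chebyshev's inequality then bounds the left side by $h_r(|g|/2)+C/|g|\lesssim h_{r+1}(|g|)$. This proves (12).

Let $g_i=(\rho/\theta)(\ln\tau_\alpha-\ln W_i(\theta))$, so that $g_i=g_{i-1}-Y_i$. Since $\theta\ge a$, we have $H_\alpha\le h_0(|g_m|)$. Apply the second bound of (12) at batches $m,m-1,\dots,j+1$, and the first bound at batch $j$. □

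Now number, in increasing order, the blocks of scale $D$ that contain an integer $\ge d_j$. Call the number $i_j(\alpha)\in\{1,2,\dots\}$ the *rank* of $\alpha$. It is $\mathcal F_{j-1}$-measurable. For any other block, $A_\alpha$ cannot occur, and we give it rank $\infty$.

Suppose that $i=i_j(\alpha)\ge3$ and that $A_\alpha$ occurs. Then $i-2$ full blocks lie strictly between $d_j$ and $d_m$. By Lemma 2(i),

$$\Lambda_m-\Lambda_j\ge\mu_{d_m}-\mu_{d_j+1}\gtrsim t\,iD/N.$$

Some batch after $j$ must therefore have exposure $\gtrsim t\,iD/N$. Applying Lemma 5 to each candidate batch and summing gives

$$E_\alpha[H_\alpha1_{G\cap A_\alpha}\mid\mathcal F_{j-1}]\lesssim\kappa\left(\frac{L\,i_j(\alpha)}{tN}\right)^{-2^{j-m}}\quad\text{if }i_j(\alpha)\ge3. \tag{13}$$

For $j=m$, the left side is zero.

### 5.3. Summing over Scales

By (8), it remains to prove that $\sum_DS_D\lesssim Q_m(\delta)$, where

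$$S_D=N\sum_{\alpha\text{ in scale }D}E_\alpha[H_\alpha1_{G\cap A_\alpha}].$$

Use (13) with $j=1$, and the trivial bound for ranks one and two. With (11), every scale satisfies

$$S_D\lesssim N+\frac{L}{tN}\sum_{i\le N}\left(\frac{Li}{tN}\right)^{-\varepsilon}\lesssim N+(L/t)^{1-\varepsilon}. \tag{14}$$

**Small scales.** The $l$th largest scale with $D\le L$ has $t\asymp l$. Hence

$$\sum_{D\le L}S_D\lesssim\sqrt L+\sum_{l\le1+\log_2L}(L/l)^{1-\varepsilon}\lesssim Q_m(\delta).$$

**Large scales.** For $D>L$ we have $t\asymp\kappa\asymp1$ and $N\asymp\sqrt L$. By (7), $A_\alpha$ implies one of the events

$$U_{j,D}=\{\lambda_j\ge D/m,\ \Lambda_j\le C_1D\}\in\mathcal F_{j-1}.$$

For each $j$ and each outcome, $U_{j,D}$ holds for $O(1)$ scales. We insert these events in $S_D$ and show that each $j$ contributes $O(L^{1-\varepsilon})$.

For $j=1$, the events are deterministic, and (14) suffices.

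For $j\ge3$, Lemma 5 bounds the conditional expectation on $U_{j,D}$ by $CL^{-2\varepsilon}$. By (10), the contribution is

$$\lesssim N^2L^{-2\varepsilon}\,E\sum_D1_{U_{j,D}}\bar W_{j-1}(D)\lesssim L^{1-2\varepsilon}\ln L\lesssim L^{1-\varepsilon}.$$

For $j=2$, use Lemma 5 for ranks one and two, and (13) for the others. The contribution is

$$\lesssim NL^{-\varepsilon}\,E\sum_D1_{U_{2,D}}\sum_\alpha w_1(\theta_\alpha)\,i_2(\alpha)^{-2\varepsilon}.$$

We show that the expectation is $O(N)$. On scales $D>\lambda_1L$, we have $\theta_\alpha\sqrt{\lambda_1}\le C_2$. Only $O(1)$ scales occur at once, so together they give $O(N)$ by (9).

On each remaining scale where $U_{2,D}$ is possible, $r=\lambda_1/D$ lies in $[1/L,C_1]$. Here (9) gives $E\max_\alpha w_1(\theta_\alpha)\lesssim N\sqrt r$, while $E\sum_\alpha w_1(\theta_\alpha)\le N$. Splitting the ranks at $r^{-1/4}$ yields

$$E\sum_\alpha w_1(\theta_\alpha)\,i_2(\alpha)^{-2\varepsilon}\lesssim N\left(r^{1/4}+r^{\varepsilon/2}\right).$$

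The values of $r$ form a geometric sequence bounded by $C_1$, so these terms sum to $O(N)$. This completes the proof of Theorem 1. □

## 6. The Recurrence Bound

Kääriäinen and Langford (2005) give a recurrence for $g_{m,k,d}(x)$, the largest probability with which a learner can achieve both $X\le d$ and $\Lambda_m-X\ge x$. Put

$$\Delta_d=\max\{x:g_{m,k,d}(x)\ge\delta\}.$$

In units of error counts, their Theorem 3 asserts that $\Lambda_m\le X+\Delta_X$ with probability at least $1-\delta$.

Their induction controls the deviation for each fixed $d$. The last step of the proof replaces $d$ by the observed count. For a fixed classifier this step is harmless, because the failure events for different $d$ are nested. When $\Lambda_m$ is random, they need not be.

Define $F_m^{\rm rec}$ in the same way as $F_m$, with $(X+\Delta_X)/n$ as the bound.

**Theorem 3** *(Confidence of the Recurrence Bound) For every $m\ge2$, we have $F^{\rm rec}_m(\delta)\le F_m(\delta)$ and $F^{\rm rec}_m(\delta)\asymp\delta Q_m(\delta)$. Moreover, if $\bar\Phi(z)=\delta/2$, then*
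$$F_m^{\rm rec}(\delta)\ge1-\left(1-\frac\delta2-\frac{e^{-z^2/2}}4\right)^{\lfloor m/2\rfloor}. \tag{15}$$

Proof. A fixed classifier with error rate $\mu_d/n$ shows that $d+\Delta_d\ge\mu_d$. Hence $F_m^{\rm rec}\le F_m$.

For the matching lower bound, we show that

$$g_{m,k,d}(\lambda-d)\le2\Psi(d,\lambda)\quad\text{when }d\le\lambda/2. \tag{16}$$

View the examples as a sequence of Bernoulli trials. If $X\le d$, append $d-X$ sure errors. On the event defining $g_{m,k,d}(\lambda-d)$, the total exposure is now at least $\lambda$. On every path, make it exactly $\lambda$, either by thinning the trial that crosses $\lambda$ and stopping, or by appending more trials. The resulting count $X'$ is at most $d$ on that event.

For convex $\varphi$, the mean of $\varphi$ under Bernoulli$(p)$ is at most its mean under Poisson$(p)$. So the expectation of $\varphi(\text{current count}+\text{Poisson}(\text{remaining exposure}))$ is a supermartingale. Taking $\varphi(i)=(d+1-i)_+$ gives

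$$\Pr(X'\le d)\le\sum_{i\le d}\Psi(i,\lambda)\le2\Psi(d,\lambda),$$

which proves (16). Now run the strategy of Lemma 1 at level $\delta/3$. By (16), all its winning paths have $\Lambda_m>X+\Delta_X$. Thus $F_m^{\rm rec}\gtrsim\delta Q_m(\delta)$ for large $L$. For bounded $L$, this follows from (15).

To prove (15), fix $z'>z$. Taken one example at a time, exposure minus errors is a martingale with increments bounded by one. If it reaches $z'\sqrt d$ with at most $d$ errors, its accumulated conditional variance at the first such time is at most $d+z'\sqrt d+1$.

Extend the martingale by fair coin flips, use accumulated conditional variance divided by $d$ as time, and divide its values by $\sqrt d$. As $d\to\infty$, the result converges to Brownian motion along any sequence of learners and batch sizes (Durrett & Resnick, 1978). By the reflection principle,

$$\limsup_{d\to\infty}\ \sup_k\ g_{m,k,d}(z'\sqrt d)\le2\bar\Phi(z')<\delta.$$

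So $\Delta_d\le z'\sqrt d$ for all large $d$, uniformly in $k$.

Next consider a Brownian motion $M$, and call a look at time $T$ successful if $M(T)>z\sqrt T$. We use the two-look strategy of Proschan and Hunsberger (1995). First observe $y=M(1)$.

- If $y>z$, stop.
- If $0<y<z$, look at time $z^2/y^2$. This succeeds with probability $\bar\Phi(\sqrt{z^2-y^2})$.
- If $y\le0$, look at a very late time. This succeeds with probability arbitrarily close to $\bar\Phi(z)$.

In polar coordinates, the middle case contributes $e^{-z^2/2}/4-\bar\Phi(z)/2$. The total is therefore arbitrarily close to $\delta/2+e^{-z^2/2}/4$. After an unsuccessful pair of looks, repeat on a much longer time scale, where the past is negligible. After a success, add no more time.

With $m$ looks, the success probability approaches the right side of (15). It changes arbitrarily little if decisions are based on finitely many intervals of observations and $z$ is replaced by a nearby $z'>z$. Finally, realize this strategy by the learner of Section 4, with all exposures multiplied by $s$. Letting $k\to\infty$ and then $s\to\infty$, the central limit theorem gives (15). □

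At $\delta=0.01$, the right side of (15) exceeds $0.014$ for $m=2$ and $0.068$ for $m=10$, the setting of the original experiments. It tends to one as $m\to\infty$. These are worst-case statements, and they do not imply that any number reported in those experiments is wrong.

## 7. Discussion

A learner that can change its error rate can choose how informative the test is, and can end the test early by becoming perfect. This is why retraining costs confidence. It also explains why the cost is small when retraining is rare, since ending at just the right moment takes many decisions.

For practice, the results suggest the following.

1. With one classifier, use the test set bound.
2. With a few classifiers, pool the errors and keep the Binomial tail, but reduce $\delta$. For fixed $m$, this adds only $(1-2^{1-m}+o(1))\ln L$ to $L$, however large the test set is.
3. With very many classifiers, use a time-uniform martingale bound. By (15), no correction of $\delta$ that is independent of both $m$ and $n$ can work.

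Section 5.3 shows that failures with at least $2L$ errors have probability $O(\delta L^{1-2^{1-m}})$. The worst case therefore comes from runs with few errors, where the exact Binomial tail is most useful and a Gaussian calibration underestimates the price.

We have not optimized the constants, and Theorem 2 needs a numerical value of $C'$ before it can be used in software. The upper bound is also proved only for equal batches and for a cutoff $b<1$.
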